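# Two Moments Suffice for Every Multi-Stream Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of $k$ data streams can stop much sooner if it pools their evidence. The usual way to pool is to multiply wealth processes, which requires independent streams. We show that independence can be replaced by a covariance bound, for every set of alternatives.

Take any sequential test of a zero mean vector designed for independent Gaussian streams. We construct a test that keeps its level under all martingale noise with conditional covariance at most the identity, with no tail assumption. At every mean vector $\Delta$ simultaneously, its expected stopping time is at most $C\|\Delta\|^2/\ln(1+\|\Delta\|^2)$ times that of the Gaussian test. This factor is a universal constant when $\|\Delta\|\le1$, and its order cannot be improved otherwise.

The construction merges matrices in place of scalar wealths. It also gives a spectral formula for the optimal detection time of an arbitrary set of alternatives, accurate to a factor $\ln k$. For nonnegative means, a weighted Bonferroni rule over linear bets already has this accuracy.

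## 1 Introduction

A deployed machine learning system is rarely judged by one number. A hospital that audits a diagnostic model tracks its errors by imaging modality, site and patient group, and wants an alarm once the data contradict

$$H_0^{\text{global}}:\ \text{The model is unbiased on all } k \text{ monitored groups.}$$

Bharti, Pal and Sulam [1] study tests of this hypothesis that run one betting process per stream and merge the wealths. They show that averaging suits sparse alternatives, that multiplying suits dense ones, and that a balanced mixture inherits both guarantees. Their work raises two questions.

The first concerns assumptions. The product is a martingale when the streams are independent. In an audit they often are not, since groups overlap and one patient feeds several streams. The sharp tests known for sparse, clustered or otherwise structured alternatives generally assume independence too, together with light tails. *How much of the gain from pooling is owed to these assumptions?*

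The second concerns the merging rules. An auditor may have any set of failure patterns in mind, and sparse and dense are only two of them. *Is there one simple family of rules that is nearly optimal for every such set?*

We answer both questions. Each round of data is turned into a positive semidefinite matrix, and these matrices are merged multilinearly. One inequality then shows that the resulting wealth can be analyzed as if there were no noise (Theorem 4.1). It has two consequences.

- **Independence and light tails are worth only a constant factor.** Every test for independent Gaussian streams is matched, at all alternatives with $\|\Delta\|\le1$ at once, by a test that needs only a covariance bound (Theorem 4.2). For larger $\Delta$ we find the exact order of the worst-case loss (Proposition 4.3).
- **Bonferroni over matrix bets is always nearly optimal.** A deterministic spectral quantity gives the optimal detection time of any set of alternatives within a factor $O(\ln k)$. Scalar bets suffice for nonnegative means (Theorem 4.5).

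These results do not come from a central limit theorem. They are nonasymptotic, and the constant in the first does not depend on $k$.

## 2 Problem Formulation

At time $t$ we observe $Z_t=(Z_{1,t},\dots,Z_{k,t})\in\mathbb R^k$, adapted to a filtration $(\mathcal F_t)$. Let $\mathcal P_\Delta$ be the set of all laws with

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=\Delta,\qquad \operatorname{Cov}(Z_t\mid\mathcal F_{t-1})\preceq I_k\qquad\text{for all }t .$$

This class contains independent streams with values in $[-1,1]$, and also bounded streams that are only conditionally uncorrelated. It allows heavy tails and noise laws that react to the past. Any other known covariance bound reduces to $I_k$ by a linear change of variables.

We identify a test with its rejection time $\tau$. A test is *robustly level-$\alpha$* if $P(\tau<\infty)\le\alpha$ for every $P\in\mathcal P_0$. Throughout, $\alpha\le1/8$.

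Our benchmark has a much easier task. In the *reference model* $Q_\Delta$, all the $Z_{i,t}$ are independent. Either they are all $N(\Delta_i,1)$, or they are all $\pm1$-valued with mean $\Delta_i$. A *reference test* is any test $\tau_0$, possibly randomized, with $Q_0(\tau_0<\infty)\le\alpha$. Its median stopping time is

$$n(\Delta)=\min\{n\ge1:\ Q_\Delta(\tau_0\le n)\ge 1/2\},$$

and $n(\Delta)\le2\,\mathbb E_{Q_\Delta}[\tau_0]$. Fixed-sample tests are reference tests, and so are all the tests in [1].

**Additional notation.** As in [1], $\Delta_{\mathsf s}=\|\Delta\|^2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes universal constants. The function

$$\psi(x)=\frac{x}{\ln(1+x)},\qquad \psi(0)=1,$$

is increasing on $[0,\infty)$, and $\psi(x)<2$ for $x\le2$.

### 2.1 Related Work

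**Merging evidence.** Vovk and Wang [3] developed averages and products of e-values. Wang [4] showed that only weighted averages are admissible under arbitrary dependence. Stopping-time bounds for multi-stream audits appear in [2] for Bonferroni and in [1] for averages and products. Bets that exploit the covariance are studied in [5].

**Structured detection.** Optimal rates for independent Gaussian noise are known for many particular classes [6, 7, 8]. Addario-Berry, Broutin, Devroye and Lugosi [9] pose the problem for an arbitrary class of subsets. They observe that an averaging test or a maximum test is often nearly optimal. General signal sets are also studied in [10, 11]. Theorem 4.5 gives a family containing both tests of [9] that is nearly optimal for every class.

**Testing under weak assumptions.** Two moments suffice for Gaussian-type *estimation* of a mean vector in Euclidean norm [12], and for scalar confidence sequences [13]. High-dimensional testing is often possible long before estimation, so these results do not give optimal tests. Non-Gaussian testing results such as [14, 15] treat particular separation conditions. To our knowledge, no earlier result transfers Gaussian testing rates to covariance-bounded noise for arbitrary alternatives.

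**Ideas we borrow.**

- Lemma B.2 is the classical $\chi^2$ lower bound [6, 8].
- Minimizing an energy to obtain a certificate is standard in potential theory; see [17].
- Our scalar bets are quadratic, like those behind Catoni's method [13].
- Theorem 4.1 resembles reverse hypercontractivity [16] and is likewise proved one variable at a time.
- Matrices indexed by tensor powers come from the Kikuchi method [18], and our variance parameter is essentially the square of Pisier's $OH$ norm [19].
- Theorem 4.5 is similar in spirit to the expectation-threshold theorem [20].

## 3 A Primer in Betting with Two Moments

A test supermartingale is a nonnegative process $W$ with $W_0\le1$ that is a supermartingale under every null law. By Ville's inequality [21], rejecting when $W_t\ge1/\alpha$ has level $\alpha$.

Products of per-stream wealths do not have this property on $\mathcal P_0$. Let $Z_1,Z_2$ be independent fair signs and $Z_3=Z_1Z_2$. These three variables are pairwise independent, yet $\mathbb E\prod_i(1+Z_i/2)=9/8$.

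### 3.1 Evidence from a Single Round

For $z\in\mathbb R^k$, define $u(z)=(1,z/\sqrt8)\in\mathbb R^{k+1}$ and

$$\Pi(z)=u(z)u(z)^\top,\qquad M(z)=\Pi(z)+\frac18\begin{pmatrix}0&0\\0&zz^\top+6I_k\end{pmatrix}.$$

Both matrices are positive semidefinite (PSD). We call $M(Z_t)$ the *evidence matrix* of round $t$.

**Lemma 3.1.** *Let $Z$ have mean $\Delta$ and covariance at most $I_k$.*

1. *If $\Delta=0$, then $\mathbb E\,M(Z)\preceq I_{k+1}$.*
2. *For every PSD matrix $\varrho$ with $\operatorname{tr}(\varrho\,\Pi(\Delta))>0$,*
$$\mathbb E\left[\frac1{\operatorname{tr}(\varrho M(Z))}\right]\le\frac1{\operatorname{tr}(\varrho\,\Pi(\Delta))}.$$

A proof is given in Appendix A.1. Part 1 says that $M(Z)$ is a matrix-valued e-value. Part 2 says that it is at least as large as its noise-free version, in harmonic mean and in every direction. The inequality loses no constant factor, so it can be iterated over any number of rounds.

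## 4 Universal Global Tests via Matrix Merging

A *matrix merging rule* is a sequence $(G_t)_{t\ge0}$, where $G_t$ is a real multilinear function of $t$ symmetric $(k+1)\times(k+1)$ matrices. We require $0\le G_0\le1$ and, for all PSD arguments,

$$G_t(A_1,\dots,A_t)\ge0,\qquad G_t(A_1,\dots,A_{t-1},I)\le G_{t-1}(A_1,\dots,A_{t-1}).$$

These conditions imply $G_t(A_1,\dots,A_t)\le\prod_s\|A_s\|$ for PSD arguments. Hence countable mixtures of rules, with total weight at most one, are again rules.

The *wealth* and the *noise-free wealth* of a rule are

$$W_t=G_t\big(M(Z_1),\dots,M(Z_t)\big),\qquad W_t^\circ(\Delta)=G_t\big(\Pi(\Delta),\dots,\Pi(\Delta)\big).$$

The associated test stops at $\tau=\min\{t\ge1:W_t\ge1/\alpha\}$.

**Theorem 4.1 (Noise-free analysis).** *The test of any matrix merging rule is robustly level-$\alpha$. For every $\Delta$, every $P\in\mathcal P_\Delta$ and every $t$ with $W_t^\circ(\Delta)>0$,*

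$$\mathbb E_P\left[\frac1{W_t}\right]\le\frac1{W_t^\circ(\Delta)},\qquad P(\tau>t)\le\frac1{\alpha W_t^\circ(\Delta)}.$$

A proof is given in Appendix A.2. What remains is a deterministic task: choose a rule whose noise-free wealth is large at the alternatives of interest.

### 4.1 Tensor Wealth Process

Let $\mathcal H$ be the real Hilbert space whose orthonormal basis is indexed by the sequences in $\{0,\dots,k\}$ with finitely many nonzero terms. For each $t$, it factors as $(\mathbb R^{k+1})^{\otimes t}\otimes\mathcal H$. A unit vector $f\in\mathcal H$ defines the rule

$$G_t(A_1,\dots,A_t)=\big\langle f,\ (A_1\otimes\cdots\otimes A_t\otimes I)f\big\rangle .$$

A *tensor test* is the test of a mixture of such rules. The tensor product plays the role of the product in [1], and the quadratic form plays the role of the average.

**Theorem 4.2 (Stopping time of $\phi^{\mathsf{tensor}}$).** *For every reference test there is a robustly level-$\alpha$ tensor test such that, simultaneously for all $\Delta$ with $n(\Delta)<\infty$,*

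$$\sup_{P\in\mathcal P_\Delta}\mathbb E_P[\tau]\ \le\ 600\,\lceil\psi(\Delta_{\mathsf s})\rceil\; n(\Delta).$$

A proof is given in Appendix A.3. We have not optimized the constant. Two regimes deserve comment.

**Weak signals, $\Delta_{\mathsf s}\le2$.** Here the loss is a universal constant. Since $Q_\Delta\in\mathcal P_\Delta$, independent Gaussian noise is least favorable up to this constant, for every set of alternatives. The bound is pointwise in $\Delta$. Whatever the reference test adapts to, such as sparsity, effect size or location, the tensor test adapts to as well.

**Strong signals.** Under independence, one round can carry information of order $\Delta_{\mathsf s}$. Under a covariance bound it may carry only $\ln(1+\Delta_{\mathsf s})$. The factor $\psi$ is exactly this ratio.

**Proposition 4.3 (The factor $\psi$ is necessary).** *Fix $\Delta\ne0$ and $\alpha\le\min\{1/8,e^{-\Delta_{\mathsf s}}\}$. There is a Gaussian reference test such that every robustly level-$\alpha$ test satisfies*

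$$\sup_{P\in\mathcal P_\Delta}\mathbb E_P[\tau]\ \ge\ \tfrac19\,\psi(\Delta_{\mathsf s})\,n(\Delta).$$

A proof is given in Appendix A.4.

### 4.2 Spectral Wealth Process

Theorem 4.2 does not say what a good test looks like. We now describe an explicit family.

A *matrix bet* of size $N$ is a nonzero tuple $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ of symmetric $N\times N$ matrices. Write

$$\Lambda(z)=\sum_iz_i\Lambda_i,\qquad S_\Lambda(X)=\sum_i\Lambda_iX\Lambda_i .$$

The map $S_\Lambda$ is self-adjoint on the symmetric matrices with the Frobenius inner product. Its operator norm is the *variance* $v=v(\Lambda)$ of the bet. For $N=1$ the bet is a vector $\lambda\in\mathbb R^k$, and $v=\|\lambda\|^2$.

Starting from $\rho_0=I_N$, set

$$\rho_t=(I+\Lambda(Z_t))\,\rho_{t-1}\,(I+\Lambda(Z_t))+\Lambda(Z_t)\,\rho_{t-1}\,\Lambda(Z_t)+6S_\Lambda(\rho_{t-1}),$$

$$W_t^\Lambda=\frac{\operatorname{tr}(X\rho_t)}{(1+16v)^t\operatorname{tr}X},\qquad\text{where}\quad X=\sum_{r\ge0}(2v)^{-r}S_\Lambda^r(I).$$

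Given a list of bets $\Lambda^{(j)}$ with sizes $N_j$ and positive weights satisfying $\sum_jw_j\le1$, the *spectral test* uses the wealth

$$\sum_j \tfrac12w_j\big(W_t^{\Lambda^{(j)}}+W_t^{-\Lambda^{(j)}}\big).$$

We say that bet $j$ *sees* $\Delta$ if $\|\Lambda^{(j)}(\Delta)\|\ge16\,v(\Lambda^{(j)})$. Put

$$B_j=\ln\frac{4N_j}{\alpha w_j},\qquad T(\Delta)=\inf_{j\text{ sees }\Delta}\ \frac{B_j}{\|\Lambda^{(j)}(\Delta)\|}.$$

**Theorem 4.4 (Stopping time of $\phi^{\mathsf{spec}}$).** *The spectral test is robustly level-$\alpha$. If bet $j$ sees $\Delta$, then for every $P\in\mathcal P_\Delta$,*

$$\mathbb E_P[\tau]\le1+\frac{1+B_j}{\ln(1+\|\Lambda^{(j)}(\Delta)\|)} .$$

*In particular, $\mathbb E_P[\tau]\le1+2\psi(\Delta_{\mathsf s})\,T(\Delta)$.*

A proof is given in Appendix A.5. The bound has the Bonferroni form: each alternative is assigned to one bet and pays the logarithm of that bet's size over its weight.

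### 4.3 A Formula for the Optimal Detection Time

Bounds of this form are always nearly optimal. For a nonempty set $\mathcal A\subset\mathbb R^k$, let $n^*(\mathcal A)$ be the least $n$ such that some Gaussian reference test has $n(\Delta)\le n$ throughout $\mathcal A$. Let $T^{\mathsf{spec}}(\mathcal A)$ be the infimum of $\sup_{\Delta\in\mathcal A}T(\Delta)$ over all finite weighted lists. Define $T^{\mathsf{scal}}(\mathcal A)$ in the same way, using only bets of size one.

**Theorem 4.5 (Spectral tests are complete).** *For every $\mathcal A\subset\mathbb R^k$,*

$$\frac{n^*(\mathcal A)-1}{2}\ \le\ T^{\mathsf{spec}}(\mathcal A)\ \le\ C\,n^*(\mathcal A)\ln(2k).$$

*If $\mathcal A\subset[0,\infty)^k$, the same bounds hold for $T^{\mathsf{scal}}(\mathcal A)$.*

A proof is given in Appendix A.6. The quantity $T^{\mathsf{spec}}$ involves only norms of matrices and no probability distribution. If no short list of bets covers $\mathcal A$, then no test of any kind detects $\mathcal A$ quickly.

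**Nonnegative means.** Take $\mathcal A=\{\epsilon\mathbf 1_S:S\in\mathcal C\}$ for any class $\mathcal C$ of subsets, as in [9]. The theorem determines the critical $\epsilon$ within a factor $O(\sqrt{\ln k})$. The averaging test of [9] corresponds to one bet proportional to $\mathbf 1$. Its maximum test corresponds to one bet proportional to each $\mathbf 1_S$.

**Limits of scalar bets.** The second half of the theorem needs its sign condition, and its logarithm is nearly sharp.

**Proposition 4.6.** *Fix $\alpha$.*

1. *For the sphere of radius $r\le1$, we have $T^{\mathsf{scal}}\ge8k/r^2$, whereas $n^*=O(\sqrt k/r^2)$.*
2. *Let $\mathcal A=\{\epsilon\mathbf 1_S:|S|=\lfloor\sqrt{k/\ln k}\rfloor\}$ with $\epsilon\le1$ and $k$ large. Then $T^{\mathsf{scal}}\ge\epsilon^{-2}\ln k$, whereas $n^*=O(\epsilon^{-2}\ln\ln k)$.*

A proof is given in Appendix A.7.

## 5 Examples

### 5.1 Sparse, dense and intermediate alternatives

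Suppose that $\gamma$ streams have means $\pm\epsilon$, the others have mean zero, and $\gamma\epsilon^2\le1$. We use the following Gaussian result [7]. From one observation $N(\theta,I_k)$, one can test $\theta=0$ at level $\alpha$ with power at least $1/2$ against all $\gamma$-sparse $\theta$ satisfying

$$\|\theta\|^2\ge C_\alpha\,\gamma\ln(1+\sqrt k/\gamma). \tag{1}$$

Applying Theorem 4.2 to this test gives the last row of Table 1.

| Test | Assumption | $\gamma=1$ | General $\gamma$ | $\gamma=k$ |
|---|---|---|---|---|
| Bonferroni [2] | bounded | $\epsilon^{-2}\ln(k/\epsilon)$ | $\epsilon^{-2}\ln(k/\epsilon)$ | $\epsilon^{-2}\ln(k/\epsilon)$ |
| Balanced [1] | bounded, independent | $\epsilon^{-2}\ln(k/\epsilon)$ | no better than $\epsilon^{-2}$ | no better than $\epsilon^{-2}$ |
| Tensor | covariance $\preceq I$ | $\epsilon^{-2}\ln k$ | $\epsilon^{-2}\ln(1+\sqrt k/\gamma)$ | $\epsilon^{-2}/\sqrt k$ |

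*Table 1: Orders of the proved upper bounds at fixed $\alpha$. The last row uses a reference test tuned to $(\gamma,\epsilon)$. An adaptive reference test passes on its own adaptive bound.*

There is also an explicit adaptive test. For a set $J$ of $b$ streams, take $\Lambda_i=\eta(e_0e_i^\top+e_ie_0^\top)$ for $i\in J$ and $\Lambda_i=0$ otherwise. This bet has size $b+1$, and

$$S_\Lambda\begin{pmatrix}x&y^\top\\y&Y\end{pmatrix}=\eta^2\begin{pmatrix}\operatorname{tr}Y&y^\top\\y&xI\end{pmatrix}.$$

Therefore $v=\eta^2\sqrt b$ and $\|\Lambda(\Delta)\|=\eta\|\Delta_J\|$.

Give any collection of sets weights $w_J$, and mix over $\eta=2^{-r}$, $r\ge1$, with weights $1/(r(r+1))$. For every listed $J$ with $0<\|\Delta_J\|^2\le\sqrt b$, Theorem 4.4 yields

$$\mathbb E[\tau]\le C\,\frac{\sqrt b}{\|\Delta_J\|^2}\,\ln\frac{b\,\ln(32b/\|\Delta_J\|)}{\alpha w_J}.$$

The singletons together with $J=[k]$ give a counterpart of the balanced test that needs no independence.

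### 5.2 Multiaccuracy with overlapping groups

Suppose that independent, identically distributed labeled examples $(X_t,Y_t)$ arrive one at a time, and that a predictor $h$ has residual $h(X_t)-Y_t\in[-1,1]$. Let $g(X)\in\{0,1\}^k$ record membership in $k$ groups, which may overlap arbitrarily. The audit asks whether $\mathbb E[g(X)(h(X)-Y)]=0$.

Assume we know an invertible matrix $\Sigma\succeq\mathbb E[g(X)g(X)^\top]$. This concerns only the unlabeled population. Set

$$Z_t=\Sigma^{-1/2}g(X_t)\,(h(X_t)-Y_t).$$

Then $\mathbb E[Z_tZ_t^\top]\preceq I$, which gives both the covariance bound and $\Delta_{\mathsf s}\le1$.

So the constant-factor case of Theorem 4.2 always applies. For any groups and any suspected patterns of bias, the audit needs at most a constant times as many labels as the corresponding Gaussian problem needs observations. This holds even when the audit stops before most groups have been observed.

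## 6 Conclusion

For signals of bounded norm, a covariance bound delivers everything that independent Gaussian streams deliver, up to a universal constant and at every alternative. For stronger signals, the worst-case loss has order $\psi(\Delta_{\mathsf s})$. Within a further factor $\ln k$, a Bonferroni rule over matrix bets attains the minimax time for any set of alternatives.

These are statistical guarantees. The tensor test and the lists of Theorem 4.5 need not be efficiently computable, the constants are large, and the covariance bound must be known. We also do not know the smallest possible logarithmic factor for matrix bets.

## A Proofs

### A.1 Proof of Lemma 3.1

If $\Delta=0$, then $\mathbb E\,M(Z)$ is block diagonal with blocks $1$ and $(2\operatorname{Cov}Z+6I)/8\preceq I$. This proves part 1.

For part 2, write $u=u(\Delta)$ and rescale so that $u^\top\varrho u=1$. Put $y=\varrho u$. Then $y^\top u=1$, and Cauchy–Schwarz for the form $\varrho$ gives $\varrho\succeq yy^\top$. Write $y=(y_0,\sqrt8\,b)$ with $b\in\mathbb R^k$. Since $M(Z)$ is PSD,

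$$\operatorname{tr}(\varrho M(Z))\ge y^\top M(Z)y=(y_0+\langle b,Z\rangle)^2+\langle b,Z\rangle^2+6\|b\|^2 .$$

Let $x=\langle b,Z-\Delta\rangle$ and $c=\langle b,\Delta\rangle$. Since $y_0+c=y^\top u=1$, the right side equals

$$(1+x)^2+(c+x)^2+6\|b\|^2 .$$

If $b=0$, this is $1$. Otherwise $\mathbb Ex=0$ and $\mathbb Ex^2\le\|b\|^2$, and Lemma B.1 completes the proof. ∎

### A.2 Proof of Theorem 4.1

Write $M_s=M(Z_s)$. A linear functional on symmetric matrices that is nonnegative on PSD matrices has the form $A\mapsto\operatorname{tr}(\varrho A)$ with $\varrho$ PSD.

**Level-$\alpha$ test.** Write $G_t(M_1,\dots,M_{t-1},A)=\operatorname{tr}(\varrho A)$, where $\varrho$ is PSD and $\mathcal F_{t-1}$-measurable. Under the null, part 1 of Lemma 3.1 gives

$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le\operatorname{tr}\varrho=G_t(M_1,\dots,M_{t-1},I)\le W_{t-1}.$$

Ville's inequality applies.

**Stopping time.** Fix $t$. For $0\le s\le t$, let

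$$H_s=G_t\big(M_1,\dots,M_s,\Pi(\Delta),\dots,\Pi(\Delta)\big).$$

Then $H_0=W_t^\circ(\Delta)$ and $H_t=W_t$. Viewing $G_t$ as a function of its $s$-th argument gives a PSD, $\mathcal F_{s-1}$-measurable matrix $\varrho$ with

$$H_s=\operatorname{tr}(\varrho M_s),\qquad H_{s-1}=\operatorname{tr}(\varrho\,\Pi(\Delta)).$$

Apply part 2 of Lemma 3.1 conditionally on $\mathcal F_{s-1}$. By induction, $H_s>0$ almost surely and $\mathbb E[1/H_s\mid\mathcal F_{s-1}]\le1/H_{s-1}$. Hence $\mathbb E[1/W_t]\le1/H_0$.

Finally, $\tau>t$ implies $1/W_t>\alpha$, so Markov's inequality gives the tail bound. ∎

### A.3 Proof of Theorem 4.2

Define $U_s(\Delta)=u(\Delta)^{\otimes s}\otimes e_0\otimes e_0\otimes\cdots\in\mathcal H$. Since $\langle u(\Delta),e_0\rangle=1$,

$$\langle U_s(\Delta),U_{s'}(\Delta')\rangle=\big(1+\langle\Delta,\Delta'\rangle/8\big)^{\min(s,s')}.$$

Also $\Pi(\Delta)^{\otimes s}\otimes I\succeq U_s(\Delta)U_s(\Delta)^\top$. The rule defined by a unit vector $f$ therefore satisfies

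$$W_s^\circ(\Delta)\ge\langle f,U_s(\Delta)\rangle^2. \tag{2}$$

Fix integers $p,m\ge1$, and set

$$\mathcal A_p=\{\Delta:\ n(\Delta)<\infty,\ \psi(\Delta_{\mathsf s})\le p\},\qquad q=8(m+1)p .$$

**A lower bound on every average.** We claim that every finitely supported probability measure $\mu$ on $\mathcal A_p$ satisfies

$$\big\|\mathbb E_\mu U_{qn(\Delta)}(\Delta)\big\|^2\ge\frac{e^{mp/4}}{32\alpha}. \tag{3}$$

Draw $\Delta,\Delta'$ independently from $\mu$. Let $\xi=\langle\Delta,\Delta'\rangle$ and $r=\min\{n(\Delta),n(\Delta')\}$. The left side of (3) is $\mathbb E(1+\xi/8)^{qr}$.

Let $g$ be nondecreasing with $g(0)=0$. For every $d\ge1$,

$$\mathbb E[g(r)\xi^d]=\sum_{j\ge1}\big(g(j)-g(j-1)\big)\,\big\|\mathbb E[\mathbf 1\{n(\Delta)\ge j\}\Delta^{\otimes d}]\big\|^2\ge0 .$$

Taking $g(r)=\binom{qr}{d}$ shows that the odd terms in the binomial expansion have nonnegative expectation. Drop them, and use that $qr$ is even and $(1+x/8)^8\ge1+x$ for $x\ge0$. This gives

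$$\mathbb E(1+\xi/8)^{qr}\ge\tfrac12\,\mathbb E(1+|\xi|/8)^{qr}\ge\tfrac12\,\mathbb E(1+|\xi|)^{(m+1)pr}. \tag{4}$$

Let $V=e^{r|\xi|}$. Lemma B.2 gives $\mathbb EV\ge1/(4\alpha)\ge2$, so

$$\mathbb E[V\,\mathbf 1\{V\ge3/2\}]\ge\mathbb EV-3/2\ge\mathbb EV/4\ge1/(16\alpha).$$

We need two pointwise bounds.

- Since $|\xi|\le\max\{\|\Delta\|^2,\|\Delta'\|^2\}$, we have $\psi(|\xi|)\le p$. Hence $(1+|\xi|)^{pr}\ge V$.
- If $V\ge3/2$, then $(1+|\xi|)^{pr}\ge e^{p/4}$. For $|\xi|\ge1$, the left side is at least $2^p$. For $|\xi|\le1$, we have $1+|\xi|\ge2^{|\xi|}$, so it is at least $2^{p\ln(3/2)}\ge e^{p/4}$.

On $\{V\ge3/2\}$ we thus have $(1+|\xi|)^{(m+1)pr}\ge Ve^{mp/4}$. Substituting this in (4) proves (3).

**Choice of the rule.** Suppose $\mathcal A_p$ is nonempty. Let $h$ be the point of least norm in the closed convex hull of $\{U_{qn(\Delta)}(\Delta):\Delta\in\mathcal A_p\}$. By (3), $\|h\|^2\ge e^{mp/4}/(32\alpha)$. By minimality, $\langle h,U\rangle\ge\|h\|^2$ for every $U$ in the hull. So $f_{p,m}=h/\|h\|$ satisfies

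$$\langle f_{p,m},U_{qn(\Delta)}(\Delta)\rangle^2\ge\frac{e^{mp/4}}{32\alpha}\qquad\text{for all }\Delta\in\mathcal A_p. \tag{5}$$

Mix the rules of the vectors $f_{p,m}$ with weights $e^{-mp/8}/64$. These weights sum to at most one, because

$$\sum_{p,m\ge1}e^{-mp/8}\le\sum_{p,m\ge1}e^{-(m+p-1)/8}=\frac1{4\sinh^2(1/16)}\le64 .$$

**Level-$\alpha$ test.** This follows from Theorem 4.1.

**Expected stopping time.** Fix $\Delta$, and let $p=\lceil\psi(\Delta_{\mathsf s})\rceil$ and $n=n(\Delta)$. By (2), (5) and Theorem 4.1, every $P\in\mathcal P_\Delta$ satisfies

$$P\big(\tau>8(m+1)pn\big)\le2048\,e^{-mp/8}\qquad\text{for all }m\ge1 .$$

Therefore

$$\mathbb E_P[\tau]\le8pn\Big(2+\sum_{m\ge1}\min\{1,2048e^{-m/8}\}\Big)\le8pn\,(10+8\ln2048)\le600\,pn.\qquad∎$$

### A.4 Proof of Proposition 4.3

Write $R=\Delta_{\mathsf s}$ and $L=\ln(1/\alpha)$, so that $L\ge R$. Let $n=\lceil2L/R\rceil\le3L/R$. The reference test rejects at time $n$ if $\sum_{t\le n}\langle\Delta,Z_t\rangle\ge nR$. Its level is at most $e^{-nR/2}\le\alpha$, and its power at $\Delta$ is $1/2$. Thus $n(\Delta)=n$.

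Now let the $Z_t$ be independent, equal to $\Delta$ with probability $1/(1+R)$ and to $-\Delta/R$ otherwise. This law has mean zero and covariance $\Delta\Delta^\top/R\preceq I$, so it belongs to $\mathcal P_0$.

Let $P\in\mathcal P_\Delta$ be the law with $Z_t\equiv\Delta$. Under the null law above, the first $t$ observations all equal $\Delta$ with probability $(1+R)^{-t}$. So any robustly level-$\alpha$ test has $P(\tau\le t)\le\alpha(1+R)^t$. This is at most $1/2$ for $t\le\ln(1/(2\alpha))/\ln(1+R)$. Since $\alpha\le1/8$,

$$\mathbb E_P[\tau]\ge\frac{\ln(1/(2\alpha))}{2\ln(1+R)}\ge\frac{L}{3\ln(1+R)}\ge\frac{\psi(R)\,n}{9}.\qquad∎$$

### A.5 Proof of Theorem 4.4

Fix a bet $\Lambda$. The map $S_\Lambda$ preserves PSD matrices, and $\operatorname{tr}S_\Lambda^r(I)\le Nv^r$. Hence the series defining $X$ converges, and

$$X\succeq I,\qquad\operatorname{tr}X\le2N,\qquad S_\Lambda(X)=2v(X-I)\preceq2vX .$$

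**Level-$\alpha$ test.** Let $K_0=I$ and $K_i=\sqrt8\,\Lambda_i$. For a symmetric matrix $A$, define

$$\mathcal K_A(\rho)=\sum_{a,b=0}^kA_{ab}K_a\rho K_b .$$

If $A$ is PSD, this map preserves PSD matrices. Direct expansion gives $\rho_t=\mathcal K_{M(Z_t)}(\rho_{t-1})$. So $W^\Lambda$ is the wealth of

$$G_t(A_1,\dots,A_t)=\frac{\operatorname{tr}\big(X\,\mathcal K_{A_t}\circ\cdots\circ\mathcal K_{A_1}(I)\big)}{(1+16v)^t\operatorname{tr}X}.$$

This is a matrix merging rule, since for PSD $\rho$,

$$\operatorname{tr}(X\mathcal K_I(\rho))=\operatorname{tr}\big((X+8S_\Lambda(X))\rho\big)\le(1+16v)\operatorname{tr}(X\rho).$$

Theorem 4.1 now gives the level of the mixture.

**Expected stopping time.** Suppose $\Lambda=\Lambda^{(j)}$ sees $\Delta$, and let $\lambda=\|\Lambda(\Delta)\|$. After replacing $\Lambda$ by $-\Lambda$ if necessary, $\lambda$ is an eigenvalue of $\Lambda(\Delta)$. We have $\mathcal K_{\Pi(\Delta)}(\rho)=(I+\Lambda(\Delta))\rho(I+\Lambda(\Delta))$. The noise-free wealth of the mixture is therefore at least

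$$\frac{w_j}{2}\cdot\frac{(1+\lambda)^{2t}}{2N_j(1+16v)^t}\ge\frac{w_j}{4N_j}(1+\lambda)^t .$$

By Theorem 4.1,

$$P(\tau>t)\le e^{B_j}(1+\lambda)^{-t}. \tag{6}$$

Summing the minimum of this bound and $1$ over $t\ge0$ gives the first claim.

For a unit vector $e$, we have $\sum_i(e^\top\Lambda_ie)^2=\operatorname{tr}(ee^\top S_\Lambda(ee^\top))\le v$. By Cauchy–Schwarz,

$$\|\Lambda(z)\|\le\sqrt v\,\|z\|\qquad\text{for all }z. \tag{7}$$

Thus $\lambda^2\le v\Delta_{\mathsf s}\le\lambda\Delta_{\mathsf s}$, so $\lambda\le\Delta_{\mathsf s}$. It follows that $\ln(1+\lambda)\ge\lambda/\psi(\Delta_{\mathsf s})$. Since $B_j\ge1$, the second claim follows. ∎

### A.6 Proof of Theorem 4.5

**From a list to a Gaussian test.** Suppose a finite list has $T(\Delta)\le T$ on $\mathcal A$. Fix an integer $q\ge\max_jB_j/T$.

Split each Gaussian observation $Z$ into the $q$ vectors $Z/\sqrt q+g_r-\bar g$, where $g_1,\dots,g_q$ are independent standard Gaussian vectors with average $\bar g$. These $q$ vectors are independent $N(\Delta/\sqrt q,I)$. Run the spectral test on them with the bets $\Lambda^{(j)}/\sqrt q$.

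Both the variance and the norm $\|\Lambda^{(j)}(\Delta)\|$ are divided by $q$, so the same bets see the same alternatives. Let $t=\lceil2T\rceil$. By (6), the probability of not rejecting within $t$ original rounds is at most, for some $j$,

$$e^{B_j}\big(1+B_j/(qT)\big)^{-qt}\le e^{B_j}\,2^{-B_jt/T}\le(e/4)^{B_j}\le1/2 .$$

The last step uses $B_j\ge\ln32$. Hence $n^*\le2T+1$, which is the left inequality.

**From a Gaussian test to a list.** Assume $n=n^*(\mathcal A)$ is finite. Put $\Theta=\sqrt n\,\mathcal A$ and $\ell=\ln(1/(4\alpha))\ge\ln2$. By Lemma B.2, every finitely supported $\mu$ on $\Theta$ satisfies

$$\mathbb E_{\mu\otimes\mu}\,e^{\langle\theta,\theta'\rangle}\ge e^\ell. \tag{8}$$

In particular, $\|\theta\|^2\ge\ell$ on $\Theta$.

It suffices to find a finite weighted list such that each $\theta\in\Theta$ has a bet $\Gamma$, of size $N$, variance $v$ and weight $w$, with

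$$\|\Gamma(\theta)\|\ge v/4,\qquad\ln\frac{4N}{\alpha w}\le Cv\ln(2k). \tag{9}$$

Indeed, the bet $\Lambda=\Gamma/(64\sqrt n)$ then satisfies $\|\Lambda(\Delta)\|\ge v/(256n)=16\,v(\Lambda)$ at $\Delta=\theta/\sqrt n$. So it sees $\Delta$, and $T(\Delta)\le256\,Cn\ln(2k)$.

*Long vectors.* Let $r=\max\{k,\ell\}$. Take a $1/2$-net of the unit sphere with at most $5^k$ points $e$. Include each scalar bet $\sqrt r\,e$ with weight $5^{-k}/2$. These bets have $v=r$, and they give (9) whenever $\|\theta\|^2\ge r$.

*Short vectors.* Every remaining $\theta$ has $\ell\le\|\theta\|^2<r$, and therefore $\|\theta\|^2<k$. Let $\mathcal N$ be a $1/24$-net of the remaining set, contained in that set, with $|\mathcal N|\le(1+48\sqrt k)^k$.

Apply Lemma B.3 to the uniform measure on $\mathcal N$, which satisfies (8). Add the resulting bet to the list and delete the points where $\|\Gamma(\theta)\|\ge v/2$. Repeat on the points that are left, until none remain.

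A step with parameter $a$ deletes at least a fraction $p_a=(2k)^{-C(a+1)}$ of the current points. So there are at most $J_a=1+p_a^{-1}\ln|\mathcal N|$ steps with that parameter. Give each of their bets the weight $2^{-a-2}/J_a$. These weights sum to at most $1/2$.

Every short $\theta$ is within $1/24$ of a net point, which was deleted by some bet $\Gamma$. By (7) and $v\ge1/36$,

$$\|\Gamma(\theta)\|\ge v/2-\sqrt v/24\ge v/4 .$$

The bounds on $N$ and $v$ in Lemma B.3 give

$$\ln\frac{4N}{\alpha w}\le C(\ell+a+1)\ln(2k)\le36\,Cv\ln(2k).$$

This proves (9). If $\mathcal A\subset[0,\infty)^k$, all the bets used have size one. ∎

### A.7 Proof of Proposition 4.6

Both upper bounds on $n^*$ follow from (1). For the lower bounds, suppose a scalar bet $\lambda$ of weight $w$ certifies $T(\Delta)\le T$. Let $B=\ln(4/(\alpha w))$ and $e=\lambda/\|\lambda\|$. Multiplying $|\langle\lambda,\Delta\rangle|\ge16\|\lambda\|^2$ and $|\langle\lambda,\Delta\rangle|\ge B/T$ gives

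$$\langle e,\Delta\rangle^2\ge16B/T. \tag{10}$$

It is enough to find a random $\Delta\in\mathcal A$ for which (10) has probability at most $2e^{-B}=\alpha w/2$. A union bound over the list then leaves some $\Delta$ uncovered.

**Part 1.** For $\Delta$ uniform on the sphere, the spherical cap bound gives $P(|\langle e,\Delta\rangle|\ge rx)\le2e^{-kx^2/2}$. If $T\le8k/r^2$, then (10) has probability at most $2e^{-B}$.

**Part 2.** Let $S$ be uniform among sets of size $s=\lfloor\sqrt{k/\ln k}\rfloor$, and put $p=s/k$. We may assume $e\ge0$, since taking absolute values only increases $|\langle e,\mathbf 1_S\rangle|$.

The indicators of $S$ are negatively associated [23]. A Bernoulli$(p)$ variable $b$ with $p<1/2$ satisfies $\ln\mathbb E\exp(\eta(b-p))\le\eta^2/(4\ln\frac{1-p}p)$ [22]. Chernoff's bound gives, for large $k$,

$$P\big(\langle e,\mathbf 1_S\rangle\ge s/\sqrt k+x\big)\le\exp\Big(-x^2\ln\tfrac{1-p}{p}\Big)\le e^{-x^2(\ln k)/3}.$$

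Take $x=\sqrt{3B/\ln k}$. Then $\langle e,\mathbf 1_S\rangle^2<9B/\ln k$ except with probability $e^{-B}$. If $T\le\epsilon^{-2}\ln k$, then (10) can hold only on this exceptional event. ∎

## B Useful Lemmas and Inequalities

**Lemma B.1 (Harmonic mean).** *Let $\beta>0$ and $c\in\mathbb R$. If $\mathbb Ex=0$ and $\mathbb Ex^2\le\beta$, then*

$$\mathbb E\left[\frac1{(1+x)^2+(c+x)^2+6\beta}\right]\le1 .$$

*Proof.* Write the denominator as $F(x)=A+2Dx+2x^2$, where $A=1+c^2+6\beta$ and $D=1+c$. Its minimum is

$$F_*=A-D^2/2=(1-c)^2/2+6\beta .$$

With $y=D+2x$ we have $F=F_*+y^2/2$. Expanding gives

$$\frac{A^2}{F}-A+2Dx=\frac{x^2\,(4D^2-2A+4Dx)}{F}=\frac{x^2\,(D^2-2F_*+2Dy)}{F}.$$

Moreover,

$$\frac{D^2F}{F_*}-(D^2-2F_*+2Dy)=\frac{(Dy-2F_*)^2}{2F_*}\ge0 .$$

Hence $A^2/F\le A-2Dx+D^2x^2/F_*$. Take expectations and use $D^2\le2A$:

$$\mathbb E[1/F]\le\frac1A\Big(1+\frac{2\beta}{F_*}\Big).$$

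This is at most one, because

$$F_*(A-1)=\Big(\tfrac{(1-c)^2}2+6\beta\Big)(c^2+6\beta)\ge6\beta\Big(\tfrac{(1-c)^2}2+c^2\Big)\ge2\beta.\qquad∎$$

**Lemma B.2 ($\chi^2$ bound).** *Let $\tau_0$ be a reference test and $\mu$ a finitely supported probability measure. Suppose that integers $s(\Delta)$ satisfy $Q_\Delta(\tau_0\le s(\Delta))\ge1/2$ on the support of $\mu$. Then*

$$\mathbb E_{\mu\otimes\mu}\exp\big(\min\{s(\Delta),s(\Delta')\}\,\langle\Delta,\Delta'\rangle\big)\ge\frac1{4\alpha}.$$

*Proof.* Let $L_\Delta$ be the likelihood ratio of $Q_\Delta$ to $Q_0$ over the first $s(\Delta)$ rounds. By a change of measure and Cauchy–Schwarz,

$$\tfrac12\le\mathbb E_{Q_0}\big[\mathbf 1\{\tau_0<\infty\}\,\mathbb E_\mu L_\Delta\big]\le\sqrt\alpha\,\big(\mathbb E_{\mu\otimes\mu}\mathbb E_{Q_0}[L_\Delta L_{\Delta'}]\big)^{1/2}.$$

Let $r=\min\{s(\Delta),s(\Delta')\}$. In the Gaussian model, $\mathbb E_{Q_0}[L_\Delta L_{\Delta'}]=e^{r\langle\Delta,\Delta'\rangle}$. In the sign model it equals $\prod_i(1+\Delta_i\Delta_i')^r\le e^{r\langle\Delta,\Delta'\rangle}$. ∎

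**Lemma B.3 (Extracting one bet).** *Let $\ell\ge\ln2$. Let $\mu$ be finitely supported on $\{\theta:\|\theta\|^2\le k\}$ and satisfy (8). Then there are an integer $a\ge0$ and a bet $\Gamma$, of size $N\le2k^{a+1}$ and variance $v$, such that*

$$v\ge\frac{\ell+a+1}{36},\qquad\mu\big(\|\Gamma(\theta)\|\ge v/2\big)\ge(2k)^{-C(a+1)}.$$

*If $\mu$ is supported on $[0,\infty)^k$, one can take $N=1$.*

*Proof.* Let $\xi=\langle\theta,\theta'\rangle$ for independent draws from $\mu$. Define

$$m_d=\mathbb E\xi^d=\|\mathbb E\theta^{\otimes d}\|^2\ge0,\qquad b_d=8^{-d}(\ell+1)\cdots(\ell+d),$$

with $m_0=b_0=1$. Note that $b_d\ge d!/8^d\ge e^{-8}$. By (8),

$$\sum_{d\text{ even}}\frac{2^dm_d}{d!}=\mathbb E\cosh(2\xi)\ge\tfrac12e^{2\ell}\ge e^\ell>(4/3)^{\ell+1}=\sum_{d\ge0}\frac{2^db_d}{d!}.$$

So $m_d>b_d$ for some even $d\ge2$.

**General case.** Let $2a+2$ be the least such even $d$. Write $m=m_{2a+2}$ and $b=b_{2a}$. Then

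$$m_{2a}\le b,\qquad m,b\ge e^{-8},\qquad\sqrt{m/b}\ge(\ell+2a+1)/8 .$$

Let $N=k^a+k^{a+1}$, and define

$$y=\big(b^{-1/4}\theta^{\otimes a},\ m^{-1/4}\theta^{\otimes(a+1)}\big)\in\mathbb R^N,\qquad H=\mathbb E[yy^\top]+N^{-1/2}I,$$

$$x=H^{-1/2}y,\qquad\Gamma_i=\mathbb E[\theta_i\,xx^\top].$$

We have $\mathbb E[xx^\top]\preceq I$. Since $\|y\|^2\le e^4N$, we also have $\|x\|^2\le e^4N^{3/2}$.

*The variance is large.* The inner product of two independent copies of $y$ is

$$\langle y,y'\rangle=\xi^a/\sqrt b+\xi^{a+1}/\sqrt m .$$

Minkowski's inequality gives $\|\mathbb E[yy^\top]\|_F=(\mathbb E\langle y,y'\rangle^2)^{1/2}\le2$, so $\|H\|_F\le3$. Because the odd moments of $\xi$ are nonnegative,

$$\operatorname{tr}\big(HS_\Gamma(H)\big)=\sum_i\|\mathbb E[\theta_i\,yy^\top]\|_F^2=\mathbb E\big[\xi\,\langle y,y'\rangle^2\big]\ge2\sqrt{m/b}.$$

Therefore $v\ge\frac29\sqrt{m/b}\ge(\ell+2a+1)/36$.

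*The bet is large on many points.* Since $S_\Gamma$ is self-adjoint, some symmetric $Y$ with $\|Y\|_F=1$ has $|\operatorname{tr}(YS_\Gamma(Y))|=v$. Substitute the definition of $\Gamma_i$ in one of its two occurrences:

$$v=\Big|\sum_i\operatorname{tr}(Y\Gamma_iY\Gamma_i)\Big|=\big|\mathbb E[x^\top Y\,\Gamma(\theta)\,Yx]\big|\le\mathbb E\big[\|Yx\|^2\,\|\Gamma(\theta)\|\big].$$

Here $\mathbb E\|Yx\|^2\le\operatorname{tr}Y^2=1$ and $\|Yx\|^2\le e^4N^{3/2}$. Also $\Gamma(\theta)=\mathbb E_{\theta'}[\langle\theta,\theta'\rangle x'x'^\top]$ has norm at most $k$. Splitting the expectation according to whether $\|\Gamma(\theta)\|\ge v/2$ gives

$$v\le v/2+e^4N^{3/2}k\;\mu\big(\|\Gamma(\theta)\|\ge v/2\big).$$

Since $v\ge1/36$ and $N\le2k^{a+1}$, the claim follows.

**Nonnegative case.** Now let $a+1$ be the least $d\ge1$, of either parity, with $m_d>b_d$. For $I=(i_1,\dots,i_a)\in[k]^a$, put

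$$\theta_I=\theta_{i_1}\cdots\theta_{i_a}\ge0,\qquad c_I=\mathbb E\theta_I,\qquad\lambda_I=\mathbb E[\theta_I\,\theta]/c_I .$$

We ignore indices with $c_I=0$, for which $\theta_I=0$ almost surely. Then $\|\lambda_I\|^2\le k$, and

$$\sum_Ic_I^2=m_a\le b_a,\qquad\sum_Ic_I^2\|\lambda_I\|^2=m_{a+1}>b_{a+1}\ge e^{-8}.$$

Let $\delta=e^{-4}(2k^{a+1})^{-1/2}$. The indices with $c_I\le\delta$ contribute at most $k^{a+1}\delta^2\le m_{a+1}/2$ to the second sum. So some $I$ with $c_I>\delta$ has

$$\|\lambda_I\|^2\ge\frac{m_{a+1}}{2b_a}\ge\frac{\ell+a+1}{16}.$$

Take the scalar bet $\Gamma=\lambda_I$, whose variance is $v=\|\lambda_I\|^2$. The weight $\theta_I/c_I$ is nonnegative, has mean one, and is at most $k^{a/2}/\delta$. Also $\langle\lambda_I,\theta\rangle\le k$. Hence

$$v=\mathbb E\Big[\frac{\theta_I}{c_I}\langle\lambda_I,\theta\rangle\Big]\le\frac v2+\frac{k^{1+a/2}}{\delta}\;\mu\big(\langle\lambda_I,\theta\rangle\ge v/2\big),$$

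which gives the required lower bound on the measure. ∎
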